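# The Limits of Low Dimensional Maximum A-Posteriori Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturb-max methods estimate a log-partition function by the expected maximum of a randomly perturbed potential. This paper determines how accurate the estimate can be with a given number of independent random variables. For a model with $e^n$ configurations, we allow any perturbation that is linear in $m$ random variables, with arbitrary features and distributions. When the variables are independent and $n\ll m\le e^{n^{1/3}}$, the smallest worst-case gap is $(1+o(1))\,n/(e\log(m/n))$. Poisson noise attains this value, and Gumbel noise on overlapping subsets of the model's variables does not. Dependence gives an exponential saving: $O(n^3)$ dependent variables achieve a gap of $O(\log^2 n)$, and the exponent $3$ is optimal. A linear number of variables leaves a linear gap under every joint distribution.

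## I. Introduction

Maximizing a potential function is often easier than computing its partition function. The perturb-max approach exploits this by adding noise to the potential and solving the resulting maximum a-posteriori (MAP) problem [2]–[4]. With one independent Gumbel variable per configuration, the expected MAP value equals the log-partition function.

Hazan, Orabona, Sarwate, Maji and Jaakkola [1] set the goal of using only linearly many random variables. They show that Gumbel noise on single variables, or on any covering family of subsets, gives an upper bound on the log-partition function. This bound underlies their Gibbs sampler and their entropy bound. They also point out that no simple way of tightening it is known.

Work on the accuracy of such bounds has kept the features of the perturbation fixed. The closest result is due to Barvinok and Samorodnitsky [5]. They prove that logistic weights are the best i.i.d. symmetric weights on the coordinates for estimating the size of a family of sets. Balog et al. [6] vary the statistic of the perturbed maximum, and Kuck et al. [7] use Rademacher weights. Hashing methods [8] reach constant accuracy, but they impose hard constraints that depend nonlinearly on the random bits. We know of no earlier lower bound that allows arbitrary features.

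In this work the features and the noise are both arbitrary, and only the number $m$ of random variables is limited. Let $n$ be the logarithm of the number of configurations and let $L=\log(m/n)$.

1. For independent variables, the optimal worst-case gap is $(1+o(1))\,n/(eL)$ whenever $L\to\infty$ and $L\le n^{1/3}$. Every family of subsets in [1] has a gap of at least $(1-o(1))\,n\log L/L$.
2. A gap of $n/r$, with $1\ll r\le n^{1/3}$, therefore takes $n\exp((1+o(1))r/e)$ independent variables. With dependence, $O(nr^2)$ variables suffice.
3. Under arbitrary dependence, $m=O(n)$ forces a gap of $\Omega(n)$. The dimension needed for a polylogarithmic gap is $n^{3}$, up to logarithmic factors.

Section II defines the gap and expresses it through mutual information. Section III treats independent perturbations and Section IV treats dependent ones.

## II. Linear perturbations and their gap

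Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. We write $y^\pm=\max\{\pm y,0\}$.

### A. Perturbations of dimension $m$

Let $\mathcal X$ be a finite set of configurations and let $n=\log|\mathcal X|\ge2$. For a binary model, $n$ is $\log 2$ times the number of variables. A potential is a function $\theta:\mathcal X\to\mathbb R\cup\{-\infty\}$ that is finite somewhere. Its partition function is $Z(\theta)=\sum_xe^{\theta(x)}$, and its Gibbs distribution is $e^{\theta}/Z(\theta)$.

A *perturbation of dimension $m$* is a random function
$$\gamma(x)=\mu(x)+\langle w,\phi(x)\rangle ,$$
where $\mu:\mathcal X\to\mathbb R$ and $\phi:\mathcal X\to\mathbb R^m$ are fixed and $w$ is an integrable random vector with mean zero. It is *independent* if the coordinates of $w$ are independent. Define
$$W(\theta)=\mathbb E\max_x\{\theta(x)+\gamma(x)\},$$
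$$a=\inf_\theta\{W(\theta)-\log Z(\theta)\},\qquad b=\sup_\theta\{W(\theta)-\log Z(\theta)\}.$$
The *gap* of $\gamma$ is $\Delta=b-a$. Potentials supported on one configuration show that $a\le\mu(x)\le b$ for every $x$.

Adding a constant to $\gamma$ makes $a=0$. Then $W$ is an upper bound on $\log Z$, and $\Delta$ is its worst-case error. The same error controls the other applications in [1]. The sampler of [1, Theorem 3] accepts with probability $Z(\theta)e^{-W(\theta)}$. The entropy bound of [1, Theorem 4] exceeds the entropy of the perturbed maximizer by at least $W(\theta)-\log Z(\theta)$ [6].

### B. The gap and mutual information

A small gap ties the value of the perturbation at a random configuration $X$ to the information that $X$ carries about $w$. Information bounds and optimal couplings are established tools for expected maxima [9], [10]. We use them in the following form.

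**Lemma 1.** *Let $p$ be a distribution on $\mathcal X$.*

*(i) We have $\mathbb E\log\sum_xp(x)e^{\gamma(x)}\le b+\log n+1$. Consequently, every coupling of $X\sim p$ with $w$ satisfies*
$$\mathbb E\gamma(X)\le I(X;w)+b+\log n+1 .$$

*(ii) Some coupling of $X\sim p$ with $w$ satisfies $\mathbb E\gamma(X)\ge H(p)+a$.*

*Proof.* Let $G(x)$, $x\in\mathcal X$, be i.i.d. zero-mean Gumbel variables. Max-stability states that $\mathbb E\max_x\{\theta(x)+G(x)\}=\log Z(\theta)$. Treating $G$ as part of the potential gives
$$\mathbb E\log\sum_xp(x)e^{\gamma(x)}=\mathbb E_G\,W(\log p+G)\le b+\mathbb E\log\sum_xp(x)e^{G(x)} .$$
Put $s=1-1/n$. The last expectation is at most
$$\mathbb E\log\sum_xp(x)e^{sG(x)}+(1-s)\,\mathbb E\max_xG(x)\le\log\Gamma(1-s)+1\le\log n+1 .$$
For each $w$, the Gibbs variational principle gives
$$\mathbb E[\gamma(X)\mid w]\le D(P_{X|w}\|p)+\log\sum_xp(x)e^{\gamma(x)} .$$
Averaging over $w$ proves (i).

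By Kantorovich duality [11, Theorem 5.10], the maximum of $\mathbb E\gamma(X)$ over couplings equals $\inf_\theta\{W(\theta)-\sum_xp(x)\theta(x)\}$, where $\theta$ ranges over finite potentials. Since $W\ge\log Z+a$, this is at least $H(p)+a$. ∎

### C. Gumbel perturbations on overlapping subsets

Let $\mathcal X$ be a product space and let $\mathcal A$ be a family of subsets that covers its coordinates. Corollary 5 of [1] states that $W\ge\log Z$ for
$$\gamma(x)=\sum_{\alpha\in\mathcal A}\gamma_\alpha(x_\alpha),$$
where all table entries $\gamma_\alpha(x_\alpha)$ are i.i.d. zero-mean Gumbel variables. This is an independent perturbation of dimension $\sum_\alpha|\mathcal X_\alpha|$ with $a=0$.

**Corollary 1.** *If $\sum_\alpha|\mathcal X_\alpha|\le m$ and $L=\log(m/n)\to\infty$, this perturbation has*
$$\Delta\ge(1-o(1))\frac{n\log L}{L}-\log n-1 .$$

*Proof.* Order the subsets as $\alpha_1,\alpha_2,\dots$. Let $K_i$ be the number of assignments to the coordinates that first appear in $\alpha_i$. Then $\sum_i\log K_i=n$ and $\sum_iK_i\le m$.

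Generate $X$ in this order, choosing the new coordinates with probability proportional to $e^{\gamma_{\alpha_i}}$. Given the earlier choices, the $K_i$ relevant entries of the table are i.i.d. Gumbel. Hence
$$I(X;w)\le\mathbb E\log\big(|\mathcal X|\,P_{X|w}(X)\big)=\mathbb E\gamma(X)-\sum_i\kappa(K_i),$$
where $\kappa(K)=\mathbb E\log\big(\frac1K\sum_{j=1}^Ke^{G_j}\big)$. Lemma 1 gives $\Delta+\log n+1\ge\sum_i\kappa(K_i)$.

By concavity of the logarithm, $\kappa$ is nondecreasing and $\kappa(2)>\kappa(1)=0$. The variable $\min\{e^{G_1},K\}$ has mean at least $c\log K$ and second moment $O(K)$. By Chebyshev's inequality, the average in $\kappa(K)$ exceeds $\frac c2\log K$ with probability $1-O(1/\log^2K)$. Its logarithm is always at least $\frac1K\sum_jG_j$. Thus $\kappa(K)\ge\log\log K-C$.

Put $L'=L+2\log L$. The indices with $\log K_i>L'$ contribute at most $mL'e^{-L'}=o(n)$ to $\sum_i\log K_i$. Every other index satisfies $\kappa(K_i)\ge(1-o(1))(\log L/L)\log K_i$. ∎

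## III. Independent perturbations

### A. A lower bound by resampling

The maximizer of $\gamma$ collects a value of at least $n+a$ and carries at most $n$ nats about $w$. Keep each coordinate of $w$ with probability $\rho$ and resample the others. This retains a fraction $\rho$ of the value, but a strictly smaller fraction of the information. By Lemma 1, the gap must cover the difference.

For uniform inputs, the contraction of information under resampling was determined by Gu and Polyanskiy [12]. We need a version for arbitrary inputs. For a discrete variable $V$ with law $P$, let
$$H_\ell(V)=\sum_{v:\,P(v)<e^{-\ell}}P(v)\log\frac1{P(v)}$$
be the entropy of its rare values. From now on $\rho=1/e$.

**Lemma 2 (Contraction under resampling).** *For all large $\ell$ there is a number $\eta$ with*
$$\rho-\eta=\frac1{e(\ell-1)}+O(e^{-\ell})$$
*and the following property. Let $V'$ equal $V$ with probability $\rho$, and otherwise be an independent copy of $V$. For every Markov chain $U-V-V'$,*
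$$I(U;V')\le\eta\, I(U;V)+(\rho-\eta)H_\ell(V).$$

*Proof.* Let $h(t)=t\log t-t+1$ and set
$$\eta=\frac{h(1-\rho+\rho e^\ell)}{h(e^\ell)}=\frac{\rho e^\ell(\ell-2)+O(\ell)}{e^\ell(\ell-1)+1}.$$
This has the stated expansion, and $\rho^2<\eta<\rho$ for large $\ell$.

The function $g(t)=\eta h(t)-h(1-\rho+\rho t)$ satisfies $g(1)=g'(1)=g(e^\ell)=0$ and
$$t\,g''(t)=\eta-\frac{\rho^2t}{1-\rho+\rho t}.$$
The right side is decreasing and is positive at $t=1$. So $g$ is convex up to a point beyond $1$ and concave afterwards. It follows that $g\ge0$ on $[0,e^\ell]$.

Let $f_v=\mathbb P(V=v\mid U)/P(v)$. It has mean $1$ and is at most $1/P(v)$. We have
$$I(U;V)=\sum_vP(v)\,\mathbb Eh(f_v),\qquad I(U;V')=\sum_vP(v)\,\mathbb Eh(1-\rho+\rho f_v).$$
If $P(v)\ge e^{-\ell}$, use $g(f_v)\ge0$. Otherwise use the convexity bound $h(1-\rho+\rho t)\le\rho h(t)$, together with $\mathbb Eh(f_v)=\mathbb Ef_v\log f_v\le\log(1/P(v))$. ∎

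The coordinates of $w$ may be continuous, skewed or heavy-tailed. The next lemma, proved in the Appendix, discretizes them using only their first moments.

**Lemma 3 (Quantization).** *Let $\xi$ be integrable with mean zero, let $\ell\ge1$, and let $e^{-\ell}\le\epsilon\le1$. There is a discrete function $V$ of $\xi$ such that $H_\ell(V)\le C\ell^2e^{-\ell}/\epsilon$ and*
$$\xi=(1-\epsilon)\,\mathbb E[\xi\mid V]+\epsilon\,\tilde\xi ,$$
*where $\mathbb Ef(\tilde\xi)\le\mathbb Ef(4\xi)$ for every convex $f$.*

**Theorem 1 (Lower bound for independent perturbations).** *If $L=\log(m/n)$ exceeds an absolute constant, every independent perturbation of dimension at most $m$ has*
$$\Delta\ge\frac n{eL}\Big(1-\frac{C\log L}L\Big)-\log n-1 .$$

*Proof.* Normalize so that $a=0$. Then $b=\Delta$, $\mu\ge0$ and $\mathbb E\max\gamma\ge n$.

Apply Lemma 3 to each $w_j$ with $\epsilon=L^{-2}$ and $\ell=L+5\log L$. This gives independent variables $V_j$ with
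$$\sum_jH_\ell(V_j)\le Cn/L$$
and a decomposition $w=(1-\epsilon)\bar w+\epsilon\tilde w$, where $\bar w_j=\mathbb E[w_j\mid V_j]$. Let $\bar\gamma$ and $\tilde\gamma$ be the perturbations with $w$ replaced by $\bar w$ and $\tilde w$.

Replacing $\tilde w_j$ by $4w_j$ one coordinate at a time, and using $\mu\ge0$, gives $\mathbb E\max\tilde\gamma\le4\,\mathbb E\max\gamma$. Since $\max\gamma\le(1-\epsilon)\max\bar\gamma+\epsilon\max\tilde\gamma$, we obtain
$$\mathbb E\max\bar\gamma\ge(1-4\epsilon)n .$$

Let $X$ be a maximizer of $\bar\gamma$, chosen as a function of $V=(V_j)_j$. Form $V'$ by resampling the coordinates of $V$ independently as in Lemma 2. Draw $w'$ from the conditional law of $w$ given that its quantization equals $V'$. Then $w'$ has the same law as $w$, and $\mathbb E[w'\mid V]=\rho\bar w$. The corresponding perturbation $\gamma'$ satisfies
$$\mathbb E\gamma'(X)\ge\rho\,\mathbb E\bar\gamma(X)\ge\rho(1-4\epsilon)n. \tag{1}$$

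Independence, the chain rule, data processing and Lemma 2 give
$$\begin{aligned}
I(X;w')\le I(X;V')&=\sum_jI(X,V'_{<j};V'_j)\le\sum_jI(X,V_{<j};V'_j)\\
&\le\eta\, I(X;V)+(\rho-\eta)\,Cn/L .
\end{aligned}\tag{2}$$
Also $I(X;V)\le n$. Substituting (1) and (2) into Lemma 1(i) yields
$$\Delta+\log n+1\ge(\rho-\eta)(1-C/L)\,n-4\epsilon n .$$
Finally, $\rho-\eta=1/(eL)-O(\log L/L^2)$. ∎

### B. Poisson perturbations attain the bound

The features of the optimal perturbation are the cells of a collection of hash functions. We use the standard probabilistic construction of strong extractors [13]. Its short proof is in the Appendix.

**Lemma 4.** *Let $0<\delta<1$, let $K\ge2$ be an integer, and put $M=\lceil n/\delta^2\rceil$ and $k_0=\lceil K/\delta^2\rceil$. There are maps $c_1,\dots,c_M:\mathcal X\to[K]$ such that every distribution $\pi$ with $\max_x\pi(x)\le1/k_0$ satisfies*
$$\sum_{i=1}^M\sum_{s=1}^K\min\{\pi(c_i=s),1/K\}\ge(1-\delta)M .$$

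**Theorem 2 (Poisson perturbations).** *If $L=\log(m/n)$ exceeds an absolute constant, there is a perturbation that is linear in at most $m$ i.i.d. Poisson variables and has*
$$\Delta\le\frac n{eL}+C\Big(\frac n{L^{3/2}}+L^{3/2}\Big).$$

*Proof.* Set $\delta=L^{-2}$, $\epsilon=L^{-1/2}$, $M=\lceil n/\delta^2\rceil$ and $K=\lfloor m/M\rfloor$. Take the maps of Lemma 4, and put
$$\lambda=\log(\delta K)=L-O(\log L),\qquad\nu=\frac{n+1}{(1-\epsilon)(\lambda-1)}.$$
Note that $\log k_0=L+O(1)$.

Attach to each pair $(i,s)$ an independent Poisson process on $[0,1]$ with rate $\nu e^{-\lambda}/M$. Let $N_t(x)$ count the arrivals up to time $t$ at the $M$ pairs $(i,c_i(x))$. The perturbation is
$$\gamma(x)=(\lambda-1)N_1(x).$$

For a distribution $p$ and $\beta\ge0$, define
$$Z_t(\beta)=\sum_xp(x)e^{\beta N_t(x)},\qquad B_t(\beta)=\log Z_t(\beta)-t\nu e^{\beta-\lambda}.$$
Each $N_t(x)$ has rate $\nu e^{-\lambda}$, so $e^{B_t(\beta)}$ is a supermartingale that starts at $1$. Taking $p$ to be the Gibbs distribution and applying Jensen's inequality gives
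$$W(\theta)-\log Z(\theta)\le\mathbb E\log Z_1(\lambda-1)\le\nu/e. \tag{3}$$

For the other direction, let $p$ be the Gibbs distribution conditioned on the configurations of probability at least $e^{-n-1}$. These have total probability at least $1-1/e$. Let $\pi_t$ be the distribution proportional to $p\,e^{\lambda N_t}$. Let $\tau$ be the first time at which $\max_x\pi_t(x)>1/k_0$, with $\tau=1$ if there is none. Since $N_1\ge N_\tau$,
$$W(\theta)-\log Z(\theta)\ge\mathbb EY-1,\qquad Y=\max_x\{\log p(x)+(\lambda-1)N_\tau(x)\}. \tag{4}$$

Before time $\tau$, the drift of $\log Z_t(\lambda)$ is
$$\frac{\nu e^{-\lambda}}M\sum_{i,s}\log\big(1+(e^\lambda-1)\pi_t(c_i=s)\big)\ge(1-\delta)^3\nu .$$
To see this, replace $\pi_t(c_i=s)$ by its minimum with $1/K$. Then use $\log(1+y)\ge(1-\delta)y$ on $[0,\delta]$, Lemma 4, and $e^{-\lambda}\le\delta$.

Thus $\mathbb EB_\tau(\lambda)\ge-3\delta\nu$. Optional stopping also gives $\mathbb EB_\tau(\beta)^+\le\mathbb Ee^{B_\tau(\beta)}\le1$. The variable
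$$R=B_\tau(\lambda)^-+B_\tau(\lambda+\epsilon)^++B_\tau(\lambda-\epsilon)^+$$
therefore has $\mathbb ER\le3+3\delta\nu$. We bound $Y$ in two cases.

Suppose that some $x$ has $\pi_\tau(x)>1/k_0$. Then
$$\log p(x)+\lambda N_\tau(x)\ge\nu\tau-R-\log k_0$$
and
$$\epsilon N_\tau(x)\le\log\frac{Z_\tau(\lambda+\epsilon)}{Z_\tau(\lambda)}+\log k_0\le\nu\tau(\epsilon+\epsilon^2)+R+\log k_0 .$$
Dividing the second inequality by $\epsilon$ and subtracting gives $Y\ge-\epsilon\nu-2(R+\log k_0)/\epsilon$.

Otherwise $\tau=1$, and some $x$ in the support of $p$ has
$$\epsilon N_1(x)\ge\log\frac{Z_1(\lambda)}{Z_1(\lambda-\epsilon)}\ge\epsilon(1-\epsilon)\nu-R .$$
Since $\log p(x)\ge-n-1$, the choice of $\nu$ gives $Y\ge-\lambda R/\epsilon$.

Combining the two cases with (3) and (4),
$$\Delta\le\frac\nu e+1+\epsilon\nu+\frac{\lambda(3+3\delta\nu)+2\log k_0}\epsilon .$$
Substituting the parameters proves the theorem. ∎

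Theorems 1 and 2 together determine the optimal gap.

**Corollary 2.** *If $L=\log(m/n)\to\infty$ and $L\le n^{1/3}$, the optimal gap among independent perturbations of dimension $m$ is*
$$(1+o(1))\,\frac{n}{e\log(m/n)} .$$

## IV. Dependent perturbations

### A. Polynomial dimension suffices

The Poisson perturbation spends one dimension on each hash value. With dependent variables, $K$ hash values can share $O(\log^2K)$ dimensions. We encode them by a small-bias set [14].

**Theorem 3.** *For $4\le r\le n$, there is a perturbation of dimension $O(nr^2)$ with gap $O(n/r+\log^2n)$.*

*Proof.* We use the scales $k=4,8,16,\dots$, up to the first power of two that is at least $r$. At scale $k$, put $K=2^k$ and $\lambda=\log K$. Take the maps of Lemma 4 with $\delta=1/8$, and identify $[K]$ with $\mathbb F_2^k$.

For vectors $z_1,\dots,z_{k^2}\in\mathbb F_2^k$, let
$$\psi(s)=\frac\lambda{k^2}\sum_{l=1}^{k^2}(-1)^{z_l\cdot s}.$$
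Then $\psi(0)=\lambda$, and the average of $\psi$ is nonnegative. For independent uniform $z_l$ and $s\ne0$, we have $\mathbb Ee^{\psi(s)}\le e^{\lambda^2/(2k^2)}\le e^{1/2}$. We can therefore fix the $z_l$ so that, for uniform $s$,
$$\mathbb E_se^{\psi(s)}\le1+e^{1/2}<e,\qquad\mathbb E_s\psi(s)^-\le\mathbb E_s\psi(s)^+\le1. \tag{5}$$
The last inequality uses $y^+\le e^{y-1}$.

A *term* at scale $k$ is the function $x\mapsto\psi(c_i(x)+s)$ for a uniform pair $(i,s)$. Let $\gamma$ be a sum of independent terms: $\lceil C(n/r+\log n)\rceil$ at the largest scale and $\lceil C\log n\rceil$ at each other scale. Their total number is $T=O(n/r+\log^2n)$.

All terms at scale $k$ lie in the span of the $O(nk^2)$ functions $(-1)^{z_l\cdot c_i(x)}$. So $\gamma$ has dimension $O(nr^2)$. By (5), $\mathbb Ee^{\gamma(x)}\le e^T$, and hence $W(\theta)\le\log Z(\theta)+T$.

For the lower bound, sort the Gibbs probabilities as $p_1\ge p_2\ge\cdots$. Since $\sum_{j\le|\mathcal X|}1/j\le n+1$, some $j$ has $jp_j\ge1/(n+1)$. Thus there is a set $S_0$ with
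$$\min_{S_0}\theta+\log|S_0|\ge\log Z(\theta)-\log(n+1). \tag{6}$$

Start with $S=S_0$ and examine the terms in decreasing order of scale. *Use* the term $(i,s)$ if $|S|\ge64K$ and the fraction of $S$ with $c_i=s$ lies in $[1/(2K),4/K]$. In that case replace $S$ by this subset.

While $|S|\ge64K$, a term is used with probability at least $1/2$. Indeed, at most a quarter of the pairs violate the lower limit by Lemma 4, and at most a quarter violate the upper limit by Markov's inequality.

Each use divides $|S|$ by at least $K/4\ge\sqrt K$. So $O(n/r)$ uses at the largest scale give $|S|<64K$, and two uses suffice at each later scale. For large $C$, a Chernoff bound shows that the final set has fewer than $1024$ elements with probability at least $1-1/n$. Its expected log-size is at most $8$.

Let $X$ be the first element of the final set in a fixed order. A used term contributes $\lambda$ to $\gamma(X)$ and decreases $\log|S|$ by at most $\lambda+\log2$. When a term is unused, $X$ equals the output obtained by skipping that term, and this output is independent of its pair $(i,s)$. By (5), the expected contribution of a term on the event that it is unused is at least $-1$. Therefore
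$$\mathbb E\gamma(X)\ge\log|S_0|-8-2T .$$
With (6), this gives $W(\theta)\ge\log Z(\theta)-O(T)$. ∎

### B. Linear dimension forces a linear gap

For the rest of this section, fix any perturbation of dimension $m\ge1$ and gap $\Delta$. Put
$$A=\Delta+\log n+1,\qquad r=n/A,$$
and assume $r\ge100$.

Since $a\le\mu\le b$, deleting $\mu$ leaves a perturbation with $|W-\log Z|\le\Delta$. Translating $\phi$ does not change $W$, so we may also assume $\sum_x\phi(x)=0$. Let $\mathcal K$ be the convex hull of $\phi(\mathcal X)$, and define
$$\Lambda(u)=\log\Big(\frac1{|\mathcal X|}\sum_xe^{\langle u,\phi(x)\rangle}\Big)\ge0 .$$
Lemma 1 gives $\mathbb E\Lambda(w)\le A$, and $W(0)\le2n$.

The next lemma limits how many independent signals a sum in $\mathbb R^m$ can carry. It is related to the rank inequalities of Alon [15] and of Latała and Nayar [16]. Those require two-sided bounds, whereas $\Lambda$ controls only the upper tail of $\gamma$.

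**Lemma 5.** *Let $u=w\,\mathbf 1[w\in\mathcal G]$ for a measurable set $\mathcal G$. Let $v\in\mathcal K$ be jointly distributed with $w$ and have mean zero, and let $v'$ be an independent copy of $v$. For $\beta>0$, put*
$$S=\mathbb E_u\log\mathbb E_{v'}e^{\beta\langle u,v'\rangle}.$$
*Then every integer $R\ge1$ satisfies*
$$\beta\Big(\mathbb E\langle u,v\rangle-\frac n8\Big)\le RS+\frac mR\log(192R).$$

*Proof.* Work in the span of $\mathcal K$, which has dimension $d\le m$. Following Stein [17], note that
$$\int_{\mathcal K}\operatorname{vol}\big(\mathcal K\cap(2z-\mathcal K)\big)\,dz=2^{-d}\operatorname{vol}(\mathcal K)^2 .$$
So for some $z\in\mathcal K$, the symmetric body $\mathcal K_0=(\mathcal K-z)\cap(z-\mathcal K)$ has volume at least $2^{-d}\operatorname{vol}(\mathcal K)$.

Put $\epsilon=1/(32R)$ and take a maximal packing by translates of $\frac\epsilon2\mathcal K_0$ with centers in $\mathcal K$. They all lie in one translate of $(1+\frac\epsilon2)\mathcal K$, so there are at most $(6/\epsilon)^m$ of them. Hence $\mathcal K$ splits into at most $(192R)^m$ cells, each inside a translate of $\epsilon\mathcal K_0$.

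Take independent copies $(w_i,u_i,v_i)$ for $i\le R$. Let $\bar v=\frac1R\sum_iv_i$, let $J$ be its cell, and let $\hat v=\mathbb E[\bar v\mid J]$. Then $\bar v-\hat v\in2\epsilon\mathcal K_0$, so
$$\langle u_1,\bar v-\hat v\rangle\le2\epsilon\max_{y\in\mathcal K}\langle w_1,y-z\rangle .$$
The maximum has expectation $W(0)\le2n$. Since $\mathbb Ev=0$, it follows that
$$\mathbb E\langle u_1,R\hat v\rangle\ge\mathbb E\langle u,v\rangle-n/8 .$$

The Gibbs variational principle and Jensen's inequality give
$$\beta\,\mathbb E\langle u_1,R\hat v\rangle\le I(u_1;J)+RS .$$
By independence and symmetry, $I(u_1;J)\le H(J)/R\le(m/R)\log(192R)$. ∎

**Theorem 4.** *Every perturbation with $r=n/(\Delta+\log n+1)\ge100$ has dimension $m\ge c\,nr/\log r$.*

*Proof.* By Lemma 1(ii), couple a uniform $X$ with $w$ so that $\mathbb E\langle w,\phi(X)\rangle\ge n-A$. Apply Lemma 5 with $u=w$, $v=\phi(X)$, $\beta=1$ and $R=\lfloor r/4\rfloor$. Here $S=\mathbb E\Lambda(w)\le A$, so $n/2\le(m/R)\log(192R)$. ∎

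### C. A polylogarithmic gap requires cubic dimension

Theorem 4 applies Lemma 1(ii) only to the uniform distribution. Applying it to posteriors shows that $w$ can collect a large value while staying nearly independent of any prescribed observation of $X$. The chain-rule identity below is the one behind the excess functional information of Li and El Gamal [18].

**Lemma 6.** *Let $X$ be uniform, and let a channel $P_{Y|X}$ satisfy $I(X;Y)\le J$, where $0<J\le n/4$. There is a coupling of $X$ with $w$ such that*
$$\mathbb E\langle w,\phi(X)\rangle\ge n/2-A,\qquad D(P_w\times P_Y\,\|\,Q)\le8J/r,$$
*where $Q$ is the law of $(w,Y)$ under $P_{X,w}P_{Y|X}$.*

*Proof.* Let $k=\lfloor n/(2J)\rfloor\ge n/(4J)$, and let $\mathbf Y=(Y_1,\dots,Y_k)$ be conditionally i.i.d. outputs given $X$. Then $H(X\mid\mathbf Y)\ge n/2$.

Given $\mathbf Y$, couple the posterior of $X$ with $w$ by Lemma 1(ii). To do this measurably, choose couplings at the vertices of a fine triangulation of the probability simplex and mix them. The loss is arbitrarily small. Now $w$ is independent of $\mathbf Y$, and
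$$\mathbb E\langle w,\phi(X)\rangle\ge H(X\mid\mathbf Y)-A .$$
Using Lemma 1(i) in the last step,
$$I(X;w)+I(\mathbf Y;w\mid X)=I(X;w\mid\mathbf Y)\le H(X\mid\mathbf Y)\le I(X;w)+2A .$$

The $Y_i$ are independent given $X$, so some $i$ has $I(Y_i;w\mid X)\le2A/k\le8J/r$. This quantity equals $D(P_{X,w,Y_i}\|P_{X,w}P_{Y|X})$. Discarding $X$ can only decrease the divergence. ∎

**Theorem 5.** *Every perturbation with $r=n/(\Delta+\log n+1)\ge100$ has dimension $m\ge c\,r^3/\log^2n$.*

*Proof.* We may assume $m\le n^3$. The proof has three steps. We first truncate $w$, then apply Lemma 6 to an observation of an independent copy of the perturbation, and finally apply Lemma 5 to the posterior mean of $\phi(X)$.

*Truncation.* If $z$ is the centroid of $\mathcal K$, the Minkowski–Radon inequality states that $z-\mathcal K\subseteq m(\mathcal K-z)$ [19]. Hence $\mathbb E\max_x\langle-w,\phi(x)\rangle\le mW(0)\le2mn$. By Markov's inequality, $w$ lies in
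$$\mathcal G=\Big\{u:\ \Lambda(u)\le16A,\ \ \max_x\langle-u,\phi(x)\rangle\le32mn\Big\}$$
with probability at least $7/8$.

Put $u=w\,\mathbf 1[w\in\mathcal G]$, $\beta=1/(16A)$ and $B=4mn$. Write
$$\beta\langle u,\phi(x)\rangle=2-F_u(x)+E_u(x),$$
where $F_u=(2-\beta\langle u,\phi\rangle)^+$ and $E_u=(\beta\langle u,\phi\rangle-2)^+$. Then $0\le F_u\le B$. For uniform $X$ and fixed $u$,
$$\mathbb E_X\big[e^{E_u(X)}-1\big]\le\mathbb E_Xe^{\langle u,\phi(X)\rangle-2/\beta}\le e^{-16A}\le1/n. \tag{7}$$
Since $\phi$ has average zero, $\bar F_u=\mathbb E_XF_u(X)$ lies in $[2,3]$.

*The observation.* Let $Y=(u',\zeta)$, where $u'$ is an independent copy of $u$ and $\zeta$ is a Bernoulli variable with parameter $F_{u'}(X)/B$. Then $I(X;Y)\le H(\zeta)\le3(\log B)/B$. Take the coupling of Lemma 6. For independent $w$ and $u'$, define
$$v=\mathbb E[\phi(X)\mid w],\qquad y=\sum_xP_{X|w}(x)F_{u'}(x)-\bar F_{u'} .$$
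The divergence between Bernoulli laws with parameters $p$ and $q$ is at least $p\log(p/q)-p+q$. Lemma 6 therefore gives
$$\mathbb E\big[y-\bar F_{u'}\log(1+y/\bar F_{u'})\big]\le\frac{24\log B}r. \tag{8}$$

For $f\in[2,3]$ and $y>-f$, we have
$$e^{-y}-1+y\le C\big(y-f\log(1+y/f)\big). \tag{9}$$
Indeed, both sides are of order $y^2$ near $0$ and of order $y$ at infinity. The left side is bounded on $[-3,0]$, and the right side is bounded away from zero outside any neighborhood of $0$.

Moreover, $\beta\langle u',v\rangle\le-y+\sum_xP_{X|w}(x)E_{u'}(x)$ and $-y\le3$. By Jensen's inequality,
$$e^{\beta\langle u',v\rangle}\le e^{-y}+e^3\sum_xP_{X|w}(x)\big(e^{E_{u'}(x)}-1\big).$$
For fixed $u'$, the mean of $y$ over $w$ is zero. So (7), (8) and (9) give
$$S=\mathbb E_{u'}\log\mathbb E_we^{\beta\langle u',v\rangle}\le\mathbb E[e^{-y}-1+y]+\frac{e^3}n\le\frac{C_1\log n}r$$
for an absolute constant $C_1\ge1$.

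*The dimension bound.* Since $\langle w,\phi(x)\rangle\le n+\Lambda(w)$ for every $x$, truncation costs at most $n/8+A$. Thus
$$\mathbb E\langle u,v\rangle\ge n/2-A-n/8-A\ge n/4 .$$
Lemma 5 now states that
$$\frac r{128}\le\frac{RC_1\log n}r+\frac mR\log(192R).$$
Take $R=\lfloor r^2/(256C_1\log n)\rfloor$. If $R\ge1$, then $m\ge rR/(256\log(192R))\ge c\,r^3/\log^2n$. If $R=0$, then $r^3/\log^2n$ is bounded by a constant, and the claim follows from $m\ge1$. ∎

Theorem 3 with $r=n$ gives a gap of $O(\log^2n)$ in dimension $O(n^3)$. By Theorem 5, every perturbation with gap $n^{o(1)}$ has dimension at least $n^{3-o(1)}$.

## V. Conclusions

With $m$ independent variables, the subset bounds of [1] can be tightened by a factor of at least $(e-o(1))\log\log(m/n)$, down to a gap of $(1+o(1))\,n/(e\log(m/n))$. No choice of features, scales or distributions goes further. In particular, polynomially many independent variables always leave a gap of $\Omega(n/\log n)$. Dependence removes this obstacle, and cubic dimension is then the threshold for a polylogarithmic gap.

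Several questions remain open. For dependent perturbations with gap $n/r$, our lower bound $c\max\{nr/\log r,\ r^3/\log^2n\}$ and our upper bound $Cnr^2$ on the dimension agree up to logarithms only at the two ends of the range of $r$. Our lower bounds concern the worst case over all potentials, so smaller gaps may be possible for classes such as supermodular potentials. Finally, the constructions use random hash functions as features. They show that the lower bounds are sharp in the stated regimes, but they need not preserve the efficiency of a given MAP solver.

## Appendix

### Proof of Lemma 3

Let $s=\mathbb E\xi^+=\mathbb E\xi^-$. We may assume $s>0$. Put $y_k=(\epsilon s/4)(1+\epsilon)^k$ for $k\ge0$. Let $V$ be the cell containing $\xi$ in the partition formed by $[-y_0,y_0]$, the intervals $(y_k,y_{k+1}]$, and their reflections. Define
$$\bar\xi=\mathbb E[\xi\mid V],\qquad\tilde\xi=\bar\xi+(\xi-\bar\xi)/\epsilon .$$
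Then $\xi=(1-\epsilon)\bar\xi+\epsilon\tilde\xi$ and $\mathbb E\tilde\xi=0$.

On the central cell, $|\tilde\xi|\le s$. On every other cell, $\tilde\xi$ lies between $0$ and $3\xi$. For $t\ge0$, Jensen's inequality gives $(s-t)^+\le\mathbb E(\xi-t)^+$, so
$$\mathbb E(\tilde\xi-t)^+\le\mathbb E(\xi-t)^++\mathbb E(3\xi-t)^+\le\mathbb E(4\xi-t)^+ .$$
The same holds for $-\tilde\xi$ and $-\xi$. Because the means are equal, $\mathbb E(\tilde\xi-t)^+\le\mathbb E(4\xi-t)^+$ for every real $t$. This is the usual characterization of the convex order.

By Markov's inequality, the $k$th cell on either side has probability at most $(4/\epsilon)(1+\epsilon)^{-k}$. This bound is at least $e^{-\ell}$ for only $O(\ell/\epsilon)$ cells. Each of these, and the central cell, contributes at most $\ell e^{-\ell}$ to $H_\ell(V)$. The remaining cells contribute at most
$$2\sum_{j\ge0}e^{-\ell}(1+\epsilon)^{-j}(\ell+j\epsilon)=O(\ell e^{-\ell}/\epsilon).\qquad∎$$

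### Proof of Lemma 4

The claim is vacuous if $k_0>|\mathcal X|$. Otherwise every admissible $\pi$ is a mixture of uniform distributions on sets of size $k_0$. By concavity, it suffices to treat these.

Choose all values $c_i(x)$ independently and uniformly. Fix a set $S$ of size $k_0$ and a set $T\subseteq[M]\times[K]$. Consider the fraction of pairs $(i,x)\in[M]\times S$ with $(i,c_i(x))\in T$. By Hoeffding's inequality, it exceeds $|T|/(MK)+\delta$ with probability at most $e^{-2\delta^2Mk_0}$.

There are at most $e^{nk_0}2^{MK}<e^{2\delta^2Mk_0}$ choices of $(S,T)$. Hence some choice of the maps makes the law of $(i,c_i(x))$ within total variation distance $\delta$ of uniform, for every $S$. This is the stated inequality. ∎
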